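# A SHORT SAMPLE PATH PROOF OF CONVERGENCE FOR THE ‘SURROGATE PROBLEM’ METHODOLOGY

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the convergence theorem of Gokbayrak and Cassandras for on-line discrete optimization through a continuous “surrogate” problem. The theorem concerns a stochastic approximation scheme projected onto a compact convex set. It assumes an optimum in the relative interior, a bounded sensitivity obeying sign conditions, and the usual conditions on step sizes and noise. Its proof also uses a semicontinuity property, which we make explicit and show cannot be dropped. We prove the theorem by comparing the iterates with a second sample path that receives the same noise and tends to the optimum by construction. The noise cancels in this comparison, and a two-case induction finishes the argument. No martingale or supermartingale convergence theorem is invoked. For problems with a total capacity constraint, we also include short proofs of the results that lead from the surrogate optimum to a discrete one.

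## 1 Introduction

We are concerned with the allocation of $K$ identical resources to $N$ users when the cost of an allocation can only be estimated from sample paths. The feasible allocations and their convex hull are

$$A_d=\Big\{r\in\mathsf Z_+^N:\sum_{i=1}^N r_i=K\Big\},\qquad A_c=\Big\{\rho\in\mathsf R_+^N:\sum_{i=1}^N \rho_i=K\Big\} \tag{1}$$

Gokbayrak and Cassandras [1] (see also [2]) interpolate the cost over $A_c$ and minimize the resulting “surrogate” cost through the recursion

$$\rho_{n+1}=\pi\big[\rho_n-\eta_n h(\rho_n)-\eta_n\varepsilon_{n+1}\big] \tag{2}$$

where $\pi$ is the Euclidean projection onto $A_c$, $h$ is the cost sensitivity, $\eta_n\ge 0$ is a step size and $\varepsilon_{n+1}$ is an estimation error. Their main convergence result [1, Theorem 7.1] gives conditions under which $\rho_n$ tends to the optimum $\rho^*$ with probability 1.

The five-step proof in [1] follows Gladyshev [3] and Chong and Ramadge [4]. The shortest earlier route known to us is the same method with the Lyapunov function $\|\rho-\rho^*\|^2$. One bounds the conditional drift of this function, applies the almost-supermartingale lemma of Robbins and Siegmund [5], and identifies the limit along a subsequence. This method remains standard (e.g., [6],[7]). However, the existence of the limit is supplied by the quoted lemma, which in turn rests on a localization argument and the supermartingale convergence theorem.

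A second line of work separates the noise from the dynamics. It includes the proof of Dvoretzky's theorem by Derman and Sacks [8], recently extended in [9], the deterministic analyses of Kulkarni and Horn [10] and Wang et al. [11], and the approach of Karandikar et al. [12]. For recursions without projection, it is a familiar device to absorb sums of the noise into the state (e.g., [13]). A projection obstructs this change of variables, since it does not commute with translations. Borowski and Miasojedow [14] do treat a projected recursion with a convergent noise series. They allow more general limit sets than we do, but they need a box constraint and a continuous $h$, and they proceed through equicontinuity and a projected differential equation.

This suggests a question: Can the noise be removed from (2) exactly, in spite of the projection? When $\rho^*$ is interior, as it is in [1], it can. The sequence

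$$z_n=\rho^*+\sum_{k\ge n}\eta_k\varepsilon_{k+1}$$

tends to $\rho^*$ and is therefore eventually feasible. From then on, *it solves (2) with the same noise and with $h$ replaced by zero*. Since $\pi$ does not increase distances, the noise drops out of the one-step bound on $\|\rho_n-z_n\|$.

This comparison is the contribution of the present paper, and we are not aware of an earlier use of it for projected recursions. It yields [1, Theorem 7.1] under the assumptions used in [1], including the compactness and semicontinuity that appear there in the proof rather than in the statement. Random step sizes, biased estimates, a discontinuous $h$ and a general Lyapunov function are all allowed. The proof takes no conditional expectation of any function of the iterates and extracts no subsequence of them. Probability enters only in the convergence of the noise series, which we derive from Chebyshev's inequality by Kolmogorov's classical stopping argument.

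Section 2 fixes notation. Sections 3 and 4 connect continuous and discrete states for the sets in (1); the ideas there are known, and the convergence proof does not depend on them. Section 5 contains that proof. Section 6 gives two examples explaining the semicontinuity assumption.

## 2 The on-line scheme

As in [1], the subscript $i$ marks a component, the subscripts $k,m,n$ mark iterations, and superscripts distinguish the members of a family of vectors. A prime denotes transposition and $\|\cdot\|$ is the Euclidean norm.

At step $n$, the actual system runs at a discrete state near $\rho_n$. Observing it gives the estimate $h(\rho_n)+\varepsilon_{n+1}$, which is used in (2). We regard $h$ as defined on all of $A_c$. We will use the elementary fact that the projection onto a closed convex set fixes the points of that set and satisfies

$$\|\pi[x]-\pi[y]\|\le\|x-y\|\quad\text{for all }x,y\in\mathsf R^N \tag{3}$$

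Since the set $A_c$ in (1) lies in a hyperplane, the word “interior” in [1] must be understood relative to the affine hull of $A_c$. For a full-dimensional set, this is the ordinary interior.

## 3 From continuous to discrete states

In this section and the next, $A_d$ and $A_c$ are given by (1).

**Definition 1** *The set of feasible neighbors of $\rho\in A_c$ is*

$$\mathcal N(\rho)=\{r\in A_d:\ r_i\in\{\lfloor\rho_i\rfloor,\lceil\rho_i\rceil\}\text{ for all }i\}$$

The next statement combines Theorem 3.1 and Corollary 3.1 of [1], which are obtained there from linear programming duality and Carathéodory's theorem. Madow's systematic sampling rule [15] gives both at once.

**Theorem 3.1** *If $\rho\in A_c$ has $q$ integer components, then it is a convex combination of at most $\max(1,N-q)$ elements of $\mathcal N(\rho)$.*

**Proof.** Assume $q<N$, since otherwise $\rho\in\mathcal N(\rho)$. Let $s_0=0$ and $s_i=\rho_1+\dots+\rho_i$, and set

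$$r_i(u)=\lfloor s_i+u\rfloor-\lfloor s_{i-1}+u\rfloor,\qquad 0\le u<1$$

These integers add up to $K$ and satisfy $|r_i(u)-\rho_i|<1$, so $r(u)\in\mathcal N(\rho)$. Since $\int_0^1\lfloor x+u\rfloor\,du=x$, we have $\int_0^1r(u)\,du=\rho$.

The step function $r(u)$ has one piece for each distinct fractional part among $s_0,\dots,s_N$. These fractional parts begin and end at $0$ and change exactly $N-q$ times. Hence there are at most $N-q$ pieces. ■

## 4 Surrogate costs and recovery of a discrete optimum

Let $L_d$ be a sample cost on $A_d$. For each $\rho\in A_c$, choose any convex combination $\rho=\sum_j\alpha_jr^j$ with $r^j\in\mathcal N(\rho)$, and define

$$L_c(\rho)=\sum_j\alpha_jL_d(r^j) \tag{4}$$

For $r\in A_d$ we have $\mathcal N(r)=\{r\}$, so $L_c(r)=L_d(r)$. The following gives [1, Theorem 5.1] by a condensed form of the averaging argument used there.

**Theorem 4.1** *If $\rho^*$ minimizes $L_c$ over $A_c$, then every $r^j$ with positive weight in the combination chosen for $\rho^*$ minimizes $L_d$ over $A_d$, and $L_d(r^j)=L_c(\rho^*)$.*

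**Proof.** Let $\ell=\min_{A_d}L_d$. Since $L_c$ extends $L_d$,

$$0\ge L_c(\rho^*)-\ell=\sum_j\alpha_j[L_d(r^j)-\ell]$$

No term of the sum is negative, so all of them vanish. ■

The same proof applies to expected costs.

## 5 Convergence analysis

Now let $A_c$ be any nonempty compact convex subset of $\mathsf R^N$, as in the proof in [1]. Let $\{\Im_n\}$ be a filtration to which $\{\rho_n\}$, $\{\eta_n\}$ and $\{\varepsilon_n\}$ are adapted. We keep the labels of [1].

**Assumptions on $h$:**

**(H1)** The optimum $\rho^*$ lies in the relative interior of $A_c$. For each $i$, $h_i(\rho)\le0$ if $\rho_i\le\rho_i^*$, and $h_i(\rho)\ge0$ if $\rho_i\ge\rho_i^*$. Each $\rho\ne\rho^*$ has an index $i$ with $\rho_i\ne\rho_i^*$ and $h_i(\rho)\ne0$.

**(H2)** $\gamma=\sup_{\rho\in A_c}\|h(\rho)\|<\infty$.

**Assumptions on the step sizes:**

**(A1)** $\sum_n\eta_n=\infty$ a.s.

**(A2)** $\sum_n\eta_n^2<\infty$ a.s.

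**Assumptions on the noise:**

**(E1)** $\sum_n\eta_n\|E(\varepsilon_{n+1}|\Im_n)\|<\infty$ a.s.

**(E2)** $E(\|\varepsilon_{n+1}\|^2|\Im_n)\le\sigma_n^2$, where $\{\sigma_n\}$ is adapted and $\sum_n\eta_n^2\sigma_n^2<\infty$ a.s.

**Assumptions on a twice-differentiable function $U:\mathsf R^N\to[0,\infty)$:**

**(U1)** $\nabla U_i(\rho)h_i(\rho)\ge0$ for all $\rho\in A_c$ and all $i$.

**(U2)** On $A_c$, $\nabla U_i(\rho)=0$ exactly when $\rho_i=\rho_i^*$, and $\rho^*$ is the only minimizer of $U$.

**(S)** The function $f(\rho)=\nabla U(\rho)'h(\rho)$ is lower semicontinuous on $A_c$.

Property **(S)** is treated in [1] as part of the setting: semicontinuity is asserted after equation (44), and it is used in exactly this form in Step 4 of the proof. We list it because the theorem is false without it (see Section 6). The two remaining assumptions of [1], namely **(U3)** $U(\pi[\rho])\le U(\rho)$ and **(U4)** $\nabla^2U$ is bounded, will not be needed.

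The first lemma contains the whole analysis of the recursion. It concerns a single sample path.

**Lemma 5.1** *Let $\rho^*$ lie in the relative interior of $A_c$. Assume* (H2) *and*

**(D)** *for every $\delta>0$ there is $c>0$ such that $(\rho-\rho^*)'h(\rho)\ge c$ whenever $\rho\in A_c$ and $\|\rho-\rho^*\|\ge\delta$.*

*If $\eta_n\to0$, $\sum_n\eta_n=\infty$ and $\sum_n\eta_n\varepsilon_{n+1}$ converges, then the sequence (2) tends to $\rho^*$.*

**Proof.** Take $\rho^*$ as the origin. The components of $h$ and $\varepsilon_{n+1}$ orthogonal to the span of $A_c$ affect neither (2) nor **(D)**. We discard them and work in that span, where $A_c$ is a neighborhood of $0$.

*Step 1. Cancel the noise.* Let

$$z_n=\sum_{k\ge n}\eta_k\varepsilon_{k+1},\qquad d_n=\rho_n-z_n$$

Since $z_n\to0$, for large $n$ we have $z_{n+1}\in A_c$, and hence $z_{n+1}=\pi[z_n-\eta_n\varepsilon_{n+1}]$. Comparing this with (2) and using (3),

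$$\|d_{n+1}\|\le\|d_n-\eta_nh(\rho_n)\| \tag{5}$$

*Step 2. Trap the difference.* Fix $\delta>0$ and take $c$ from **(D)**. Choose $n_0$ so that, for all $n\ge n_0$, (5) holds and

$$\|z_n\|\le\delta,\qquad\gamma\eta_n\le\delta,\qquad2\gamma\|z_n\|+\gamma^2\eta_n\le c$$

For $n\ge n_0$ there are two cases. If $\|d_n\|\le2\delta$, then (5) gives $\|d_{n+1}\|\le3\delta$. If $\|d_n\|>2\delta$, then $\|\rho_n\|>\delta$, and squaring (5) gives

$$\|d_{n+1}\|^2\le\|d_n\|^2-2\eta_n\rho_n'h(\rho_n)+\eta_n\big(2\gamma\|z_n\|+\gamma^2\eta_n\big)\le\|d_n\|^2-c\eta_n$$

Because $\sum_n\eta_n=\infty$, the second case cannot hold for all $n\ge n_0$. Once the first case occurs, both cases preserve the bound $\|d_n\|\le3\delta$. As $\delta$ is arbitrary, $d_n\to0$, and so $\rho_n=d_n+z_n\to0$. ■

It remains to check the hypotheses of this lemma. Neither check involves the recursion. The first is a classical fact about series.

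**Lemma 5.2** *Under* (E1) *and* (E2)*, the series $\sum_n\eta_n\varepsilon_{n+1}$ converges a.s.*

**Proof.** A direct proof is given in the Appendix.

The second check is immediate for the choice $U(\rho)=\|\rho-\rho^*\|^2$ made in [1, Proposition 7.2], because a positive lower semicontinuous function on a compact set has a positive minimum. A general $U$ takes a few more lines.

**Lemma 5.3** *Assumptions* (H1), (H2), (U1), (U2) *and* (S) *imply* (D).

**Proof.** By **(H1)**, every term of $(\rho-\rho^*)'h(\rho)$ is nonnegative. If **(D)** fails, compactness therefore gives points $\rho^j\to\bar\rho\ne\rho^*$ in $A_c$ with $(\rho_i^j-\rho_i^*)h_i(\rho^j)\to0$ for every $i$.

If $\bar\rho_i\ne\rho_i^*$, this forces $h_i(\rho^j)\to0$. If $\bar\rho_i=\rho_i^*$, then $\nabla U_i(\rho^j)\to0$ by **(U2)** and the continuity of $\nabla U$. Both $h$ and $\nabla U$ are bounded along the sequence, so $f(\rho^j)\to0$, and **(S)** gives $f(\bar\rho)\le0$. But the terms of $f(\bar\rho)$ are nonnegative by **(U1)**, and one of them is nonzero by **(H1)** and **(U2)**. This is a contradiction. ■

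We can now conclude with [1, Theorem 7.1].

**Theorem 5.1 (Convergence)** *Let $A_c$ be compact and convex. Assume* (H1), (H2), (A1), (A2), (E1), (E2)*, and let $U$ satisfy* (U1), (U2) *and* (S)*. Then, for every $\rho_0\in A_c$, the sequence (2) tends to $\rho^*$ with probability 1.*

**Proof.** Lemma 5.3 gives **(D)**. By **(A1)**, **(A2)** and Lemma 5.2, almost every sample path satisfies the remaining hypotheses of Lemma 5.1. ■

**Remark.** Assumption **(A2)** was used only to obtain $\eta_n\to0$, and **(E1)**-**(E2)** only to make one series converge. Thus Lemma 5.1 also covers, for instance, $\eta_n=(n+1)^{-1/2}$ and $\varepsilon_{n+1}=(-1)^nw$ with a fixed $w\neq0$, for which all three assumptions fail.

**Remark.** The theorem extends to unbounded closed convex sets with nonempty interior, such as $A_c=\mathsf R^N$. The proof of Lemma 5.3 gives **(D)** on bounded subsets of $A_c$, and Lemma 5.1 uses **(D)** only at the points $\rho_n$. It therefore suffices to show that $\{\rho_n\}$ is bounded.

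With $\rho^*=0$, choose $\delta>0$ such that $[-3\delta,3\delta]^N\subset A_c$, and let $Q=[-2\delta,2\delta]^N$. For all large $n$ we have $\|z_n\|\le\delta$ and $\gamma\eta_n\le\delta$, so $\pi$ fixes every point of $z_{n+1}+Q$. Then

$$\operatorname{dist}(d_{n+1},Q)\le\operatorname{dist}(d_n-\eta_nh(\rho_n),Q)\le\operatorname{dist}(d_n,Q)$$

The first inequality follows as (5) did. For the second, a component of $d_n$ of modulus greater than $\delta$ has the sign of the same component of $\rho_n$, so by **(H1)** it moves toward $0$, by at most $\delta$. Every other component stays in $[-2\delta,2\delta]$. Hence $\{d_n\}$ and $\{\rho_n\}$ are bounded.

## 6 Examples

Two noiseless examples show why **(S)** has to be stated. In both, $\rho^*=0$, $\varepsilon_n=0$, $\eta_n=1/(n+2)$ and $U(\rho)=\|\rho\|^2$. All of **(H1)**-**(H2)**, **(A1)**-**(A2)**, **(E1)**-**(E2)** and **(U1)**-**(U4)** hold.

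**Example 1:** Lower semicontinuity of $h$ cannot replace that of $f$. Let $A_c=[-2,2]$, with $h(\rho)=\rho+1$ for $\rho<-1$ and $h(\rho)=\rho$ for $\rho\ge-1$. This $h$ is lower semicontinuous. Starting from $\rho_0=-2$, the iterates are $\rho_n=-1-1/(n+1)$, which tend to $-1$.

**Example 2:** Piecewise linearity of the cost cannot replace **(S)** either. Let $A_c=[-2,2]^2$, write $\rho=[x,y]'$, and consider

$$J_c(\rho)=\max\big\{|y|,\ \min\{|x|+1,\ 2|x|+|y|\}\big\}$$

whose only minimizer is $0$. Off finitely many line segments, its gradient agrees with

$$h(\rho)=\begin{cases}[0,\ \operatorname{sgn}y]'&\text{if }|y|\ge|x|+1\\ [\operatorname{sgn}x,\ 0]'&\text{if }\big||y|-1\big|<|x|\\ [2\operatorname{sgn}x,\ \operatorname{sgn}y]'&\text{otherwise}\end{cases}$$

where $\operatorname{sgn}0=0$. Start from $\rho_0=[\sqrt2,1]'$. By induction, $x_n$ is irrational, $|x_n|<2$ and $y_n=1$, so the middle case always applies. The iterates never approach $0$.

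## 7 Conclusions

Under the assumptions used in [1], convergence of the surrogate scheme reduces to inequality (5), which compares two sample paths driven by the same noise. The Lyapunov function serves only to verify **(D)**, and the assumptions on the noise serve only to make one series converge. The comparison depends on the optimum lying in the relative interior, as **(H1)** requires. For an optimum on the boundary, the comparison path need not be feasible, and our argument does not apply.

## APPENDIX

**Proof of Lemma 5.2:** We use the stopping argument behind Kolmogorov's maximal inequality. By **(E1)**, it is enough to prove that $\sum_n\xi_n$ converges a.s., where

$$\xi_n=\eta_n[\varepsilon_{n+1}-E(\varepsilon_{n+1}|\Im_n)]$$

This vector is $\Im_{n+1}$-measurable, with $E(\xi_n|\Im_n)=0$ and $E(\|\xi_n\|^2|\Im_n)\le v_n:=\eta_n^2\sigma_n^2$.

Fix $\delta>0$ and $m\ge1$. For $n\ge m$, let $S_n=\sum_{k=m}^{n-1}\xi_k$, and let $\chi_n$ be the indicator of the $\Im_n$-measurable event

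$$\Big\{\max_{m\le k\le n}\|S_k\|\le\delta\ \text{ and }\ v_m+\dots+v_n\le\delta^3\Big\}$$

The vectors $\chi_k\xi_k$ are square integrable and have conditional mean zero, so they are orthogonal. Thus $T_n=\sum_{k=m}^{n-1}\chi_k\xi_k$ satisfies

$$E\|T_n\|^2\le E\sum_{k=m}^{n-1}\chi_kv_k\le\delta^3$$

Suppose that $\sum_{k\ge m}v_k\le\delta^3$ and that some $S_k$ with $k\le n$ has norm greater than $\delta$. Then $T_n$ equals the first such $S_k$, so $\|T_n\|>\delta$. By Chebyshev's inequality, this has probability at most $\delta$. Letting $n\to\infty$,

$$P\Big(\sup_{n\ge m}\|S_n\|>\delta\Big)\le\delta+P\Big(\sum_{k\ge m}v_k>\delta^3\Big) \tag{6}$$

Let $\Delta=\limsup_{a\to\infty}\sup_{b\ge a}\big\|\sum_{k=a}^b\xi_k\big\|$. For every $m$ we have $\Delta\le2\sup_{n\ge m}\|S_n\|$, and by **(E2)** the last term of (6) tends to $0$ as $m\to\infty$. Hence $P(\Delta>2\delta)\le\delta$ for all $\delta>0$. Therefore $\Delta=0$ a.s., which is the Cauchy criterion for $\sum_n\xi_n$. ■
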